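\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prob}[lemma]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\fc}{\mathfrak c}
\newcommand{\Dav}{\mathrm{Dav}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\cut}{cut}

\begin{document}
\title[Failure of the Holley--Stroock principle]{Failure of the Holley--Stroock principle for noncommuting local Hamiltonians\\ at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adding a potential $V$ to a classical Hamiltonian changes the spectral gap and the modified logarithmic Sobolev constant of the Metropolis dynamics by a factor of at most $e^{2\beta\|V\|}$. We show that no volume-independent factor works for noncommuting Hamiltonians. We treat the Davies generator and the Chen--Kastoryano--Gily\'en sampler, both with Metropolis weights and single-site couplings. For every $\delta>0$ and all large $n$ we construct a two-body Hamiltonian of $n$ six-level sites, on an expander of degree bounded in terms of $\delta$. At every sufficiently low fixed temperature, a single-site field of norm at most $e^{-\sqrt n}$ raises both constants from at most $e^{-\beta n/12}$ to at least $e^{-\delta\beta n}$. On an $L\times L$ square we prove a weaker statement, in the limit $\beta\to\infty$: an arbitrarily weak single-site field lowers the activation energy from order $L$ to order one. The main tool is a lower bound on the gap of a Gibbs sampler in terms of the tunnelling splitting of a symmetric double well with weak stoquastic hopping.
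\end{abstract}
\maketitle

\section{Introduction}

A system in contact with a heat bath approaches its Gibbs state at a rate that can rarely be computed. Much of what is known about such rates comes from comparison: one estimates a simple model, and then controls the effect of changing its Hamiltonian. For classical systems the second step is always available. This paper shows that for quantum systems it is not, even if the Hamiltonian is local and the change is confined to one site.

\head{The classical perturbation principle.}
Let $\mu\propto e^{-\beta H}$ be a Gibbs measure on a finite configuration space. The Metropolis dynamics has the Dirichlet form
\[
\sum_{x\sim y}\min\{\mu(x),\mu(y)\}\,(f(x)-f(y))(g(x)-g(y)).
\]
For $g=f$ and for $g=\ln f$ this is monotone in $\mu$, and so are the variance and the entropy of $f$. The argument of Holley and Stroock \cite{HS87} therefore gives
\begin{equation}\label{HS}
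e^{-2\beta\|V\|}\,\fc(H)\le \fc(H+V)\le e^{2\beta\|V\|}\,\fc(H),
\end{equation}
where $\fc$ is the spectral gap or the modified logarithmic Sobolev (MLSI) constant. There is no condition on the temperature, the geometry or the volume. In particular the activation energy $\lim_{\beta\to\infty}\beta^{-1}\ln(1/\fc)$, which is an energy barrier \cite{HS88}, moves by at most $2\|V\|$.

\head{Quantum changes of measure.}
Junge, LaRacuente and Rouz\'e \cite{JLR} set out to quantize this principle. They proved it for the MLSI constant, and for its complete version (CLSI), when two GNS-symmetric generators have the same Lindblad operators and commuting invariant states. A perturbation that does not commute with $H$ falls outside this setting.

The theory has since advanced in several directions. The CLSI constant of a finite dimensional GNS-symmetric semigroup is always positive \cite{GR,GJLL}. Chen, Kastoryano and Gily\'en \cite{CKG} constructed a quasi-local analogue of the Metropolis dynamics for arbitrary Hamiltonians. Samplers of this family have a volume-independent gap at high temperature \cite{RFA,Ber} and in one dimension \cite{BC}, and corresponding logarithmic Sobolev inequalities are in \cite{CDL}. Stability under perturbations is known under Dobrushin--Shlosman and related mixing conditions \cite{RF,MRSCT}, and for certain changes of bosonic samplers \cite{BRS}. These results do not decide whether the unconditional principle survives.

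To state the question, fix the couplings to the bath to be a basis of the single-site observables. Let $\cL_H$ be the sampler of \cite{CKG} and $\cL_H^{\Dav}$ the Davies generator \cite{Dav}, both with Metropolis weights (see Section~\ref{sec:samplers}). The latter is GNS-symmetric, as in \cite{JLR}. From now on $\fc(H)$ denotes any one of the five constants
\begin{equation}\label{five}
\lambda(H),\quad \lambda^{\Dav}(H),\quad \alpha_{\rm MLSI}(\cL_H),\quad \alpha_{\rm MLSI}(\cL_H^{\Dav}),\quad \alpha_{\rm CLSI}(\cL_H^{\Dav}),
\end{equation}
the first two being the spectral gaps.

\begin{prob}\label{problem}
Let $H$ have bounded interactions on a graph of bounded degree, and let $V$ act on one site, with $\|V\|\le 1$. At fixed $\beta$, are $\fc(H)$ and $\fc(H+V)$ comparable, uniformly in the number of sites?
\end{prob}

\head{Main results.}
The answer is negative, by an exponential margin.

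\begin{theorem}\label{main}
For every $\delta\in(0,1/12)$ there are $d$, $n_0$ and $\beta_0$ with the following property. For every $n\ge n_0$ there are a two-body Hamiltonian $H$ on $(\mathbb C^6)^{\otimes n}$, with terms of norm at most $1$ and interaction graph of degree at most $d$, and a single-site observable $V$ with $\|V\|\le1$, such that
\[
\fc(H)\le e^{-\beta n/12}\qquad\text{and}\qquad \fc(H+\eps V)\ge e^{-\delta\beta n}
\]
for all $\beta\ge\beta_0$, all $\eps\in[e^{-\sqrt n},1]$ and each constant $\fc$ in \eqref{five}.
\end{theorem}

For $\eps=e^{-\sqrt n}$ the two Gibbs states satisfy $\|\ln\sigma-\ln\sigma'\|\le2\beta e^{-\sqrt n}$, so \eqref{HS} would force the ratio of the constants to tend to $1$. Instead it grows exponentially. The operators $H$ and $V$ do not depend on $\beta$. By the results quoted above, no such example exists at high temperature or for finite-range chains.

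The graphs in Theorem~\ref{main} are expanders. On the square lattice we obtain the following.

\begin{theorem}\label{lattice}
For every $L\ge2$ there are a nearest-neighbour Hamiltonian $H$ on the $L\times L$ square, with six-level sites and terms of norm at most $1$, and a single-site observable $V$ with $\|V\|\le1$, such that
\[
\liminf_{\beta\to\infty}\frac1\beta\ln\frac1{\fc(H)}\ge\frac L8-1
\qquad\text{and}\qquad
\limsup_{\beta\to\infty}\frac1\beta\ln\frac1{\fc(H+\eps V)}\le3
\]
for every $\eps\in(0,1]$ and each constant $\fc$ in \eqref{five}.
\end{theorem}

Thus on $\mathbb Z^2$ the factor in \eqref{HS} cannot be replaced by $C(L)e^{C\beta}$, for any function $C(L)$ and any constant $C$. We do not know the answer to Problem~\ref{problem} on $\mathbb Z^2$ at a fixed temperature.

\head{Tunnelling and thermal activation.}
Our Hamiltonian is an Ising model in a weak transverse field. The field at each site is switched by an auxiliary ``lock'', and the locks obey kinetic constraints along a tree. The constraints produce conserved quantities which prevent tunnelling between the two Ising phases, so the bath has to carry the system over the barrier. A field on the lock at the root destroys these conservation laws.

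The main work is to prove that tunnelling then speeds up the whole semigroup. Theorem~\ref{tunnel} does this for a general symmetric double well with weak hopping. Its lower bound on $\lambda(H)$ contains the square of the tunnelling splitting, and does not contain the height of the barrier between the wells.

That tunnelling can beat thermal activation is a familiar idea from quantum annealing \cite{FGG}. For Gibbs samplers, energy barriers give lower bounds on the gap for stabilizer Hamiltonians \cite{Tem}, and bottlenecks give slow mixing for several noncommuting models \cite{GKZ,Hua}. Our constraints are a variant of the East model \cite{JE}, and the conservation laws are an instance of Hilbert space fragmentation \cite{SRVKP}. We use a branching tree so that a process of order $n$ has amplitude $e^{-O(n)}$; the same counting underlies the divergence of complex-time evolution found by Bouch \cite{Bou}. The truncation of couplings in frequency comes from \cite{CR,BC}. The idea of repeating an energy cutoff after every step was suggested by \cite[Section 7]{JLR}.

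\head{Outline of the paper.}
Section~\ref{sec:samplers} recalls the two generators and sets up a calculus for their Dirichlet forms. Section~\ref{sec:tunnel} proves the tunnelling bound. Section~\ref{sec:lock} constructs $H$ and $V$ on an arbitrary graph. Section~\ref{sec:graphs} chooses the graphs and proves Theorems~\ref{main} and~\ref{lattice}.

\head{Notations and definitions.}
The Hilbert space is $(\mathbb C^q)^{\otimes n}$, with $q\ge2$, of dimension $N=q^n$. We write $\|\cdot\|$ for the operator norm and for the norm of a vector. The Hilbert--Schmidt inner product $\langle X,Y\rangle=\tr X^*Y$ has norm $\|\cdot\|_2$. Constants denoted by $C$ depend only on $q$ and may change from line to line.

Given $H=\sum_e eP_e$ and $\sigma=e^{-\beta H}/\tr e^{-\beta H}$, put
\[
B_\nu=\sum_{e-e'=\nu}P_eBP_{e'},\qquad B(t)=e^{itH}Be^{-itH},\qquad \widetilde B=\sigma^{-1/2}B\sigma^{1/2}=\sum_\nu e^{\beta\nu/2}B_\nu .
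\]
The components $B_\nu$ are mutually orthogonal. For $P_t=e^{-t\cL}$ with unique invariant state $\sigma$, the constant $\alpha_{\rm MLSI}(\cL)$ is the largest $\alpha$ such that $D(P_{t*}\rho\|\sigma)\le e^{-\alpha t}D(\rho\|\sigma)$ for all states $\rho$ and all $t\ge0$. Here $D$ is the relative entropy. The constant $\alpha_{\rm CLSI}(\cL)$ is defined likewise, with $P_{t*}\otimes{\rm id}_R$ and $\sigma\otimes\rho_R$, uniformly over finite dimensional reference systems $R$.

\section{Gibbs samplers and their Dirichlet forms}\label{sec:samplers}

\head{The generators:}
The couplings $A$ run over the $q^2n$ single-site operators
\[
\ket j\bra j,\qquad \ket j\bra l+\ket l\bra j,\qquad i\ket j\bra l-i\ket l\bra j\qquad(j<l).
\]
In the Heisenberg picture both generators have the form
\begin{align*}
\cL(X)&=Q^*X+XQ-\sum_A\sum_{\nu,\nu'}k(\nu,\nu')A_\nu^*XA_{\nu'},\\
Q&=\sum_A\sum_{\nu,\nu'}\frac{k(\nu,\nu')}{1+e^{\beta(\nu'-\nu)/2}}\,A_\nu^*A_{\nu'} .
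\end{align*}
For $\cL_H^{\Dav}$ the kernel is $k(\nu,\nu')=\delta_{\nu\nu'}\min\{1,e^{-\beta\nu}\}$. For $\cL_H$ it is
\[
k(\nu,\nu')=\int_{\mathbb R}\gamma(\omega)f(\omega-\nu)f(\omega-\nu')\,d\omega,
\]
where
\[
\gamma(\omega)=\min\{1,e^{-\beta\omega-1/2}\},\qquad f(\omega)=\Big(\frac{\beta^2}{2\pi}\Big)^{1/4}e^{-\beta^2\omega^2/4}.
\]
The anti-Hermitian part of $Q$ gives the coherent term of \cite{CKG}. Both kernels are real, symmetric and positive semidefinite, and they satisfy
\begin{equation}\label{kms}
k(-\nu,-\nu')=e^{\beta(\nu+\nu')/2}k(\nu,\nu').
\end{equation}
For the second kernel this follows by completing the square, which gives $e^{\beta(\nu+\nu')/4}k(\nu,\nu')=e^{-1/8}\int e^{-\beta|u|/2}f(u-\nu)f(u-\nu')\,du$.

For $\xi=\sigma^{1/4}X\sigma^{1/4}$ define the Dirichlet form and a twisted commutator by
\[
\cE(\xi)=\langle\xi,\sigma^{1/4}\cL(X)\sigma^{1/4}\rangle,\qquad \nabla_\xi B=B\xi-\xi\widetilde B=[B,\xi\sigma^{-1/2}]\,\sigma^{1/2}.
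\]
The next formula is known \cite{RFA,CR}. We check it in our normalization.

\begin{lemma}\label{dirichlet}
For either kernel,
\[
\cE(\xi)=\sum_A\sum_{\nu,\nu'}\frac{k(\nu,\nu')}{2\cosh(\beta(\nu-\nu')/4)}\,\langle\nabla_\xi A_\nu,\nabla_\xi A_{\nu'}\rangle .
\]
\end{lemma}

\begin{proof}
Let $c(\nu,\nu')$ be the coefficient on the right, and put $S=\sum c(\nu,\nu')A_\nu^*A_{\nu'}$. Then $Q=\sigma^{1/4}S\sigma^{-1/4}$, so
\[
\sigma^{1/4}\cL(X)\sigma^{1/4}=S\xi+\xi S-\sum k(\nu,\nu')e^{\beta(\nu+\nu')/4}A_\nu^*\xi A_{\nu'}.
\]
Expand the claimed expression using $\nabla_\xi A_\nu=A_\nu\xi-e^{\beta\nu/2}\xi A_\nu$. By \eqref{kms} and $A_\nu^*=A_{-\nu}$, the two square terms are $\langle\xi,S\xi\rangle$ and $\langle\xi,\xi S\rangle$. After the substitution $(\nu,\nu')\to(-\nu',-\nu)$ in one of them, the cross terms add up to
\[
-\sum c(\nu,\nu')\big(e^{\beta\nu/2}+e^{\beta\nu'/2}\big)\langle\xi,A_\nu^*\xi A_{\nu'}\rangle .
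\]
The coefficient in this sum equals $k(\nu,\nu')e^{\beta(\nu+\nu')/4}$.
\end{proof}

From now on $\cE$ refers to $\cL_H$ and $\cE^{\Dav}$ to $\cL_H^{\Dav}$. The gaps $\lambda(H)$ and $\lambda^{\Dav}(H)$ are the minima of these forms over $\|\xi\|_2=1$, $\xi\perp\sigma^{1/2}$.

\head{A calculus for commutators:}
The probability density $g(t)=2/(\beta\cosh(2\pi t/\beta))$ has Fourier transform $1/\cosh(\beta\nu/4)$. For fixed $\xi$ define a seminorm on operators by
\begin{equation}\label{seminorm}
[B]_\xi^2=\int_{\mathbb R} g(t)\,\|\nabla_\xi (B(t))\|_2^2\,dt=\sum_{\nu,\nu'}\frac{\langle\nabla_\xi B_\nu,\nabla_\xi B_{\nu'}\rangle}{\cosh(\beta(\nu-\nu')/4)} .
\end{equation}
Lemma~\ref{dirichlet} then reads
\begin{equation}\label{form}
\cE(\xi)=\frac12\sum_A\int_{\mathbb R}\gamma(\omega)\,[A^\omega]_\xi^2\,d\omega,\qquad A^\omega=\sum_\nu f(\omega-\nu)A_\nu .
\end{equation}
For $K>0$ we use the soft energy cutoff
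\[
F_K(B)=\sum_\nu\frac{K}{K+e^{\beta\nu/2}}\,B_\nu .
\]

\begin{lemma}\label{calculus}
For all operators $B,B',\xi$ and all $s\in\mathbb R$:
\begin{enumerate}
\item[(i)] $\|F_K(B)\|_2\le\|B\|_2$ and $\|\widetilde{F_K(B)}\|_2\le K\|B\|_2$;
\item[(ii)] $[F_K(B)]_\xi\le[B]_\xi$;
\item[(iii)] $[BB']_\xi\le\|B\|\,[B']_\xi+[B]_\xi\,\|\widetilde{B'}\|$;
\item[(iv)] $\cE(\xi(s))\le e^{2\pi|s|/\beta}\cE(\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the orthogonality of the $B_\nu$.

For (ii), put $y=e^{\beta\nu/2}$ and $y'=e^{\beta\nu'/2}$. The kernel in \eqref{seminorm} is $2\sqrt{yy'}/(y+y')$. The kernel of $[B]_\xi^2-[F_K(B)]_\xi^2$ is therefore
\[
\frac{2\sqrt{yy'}}{(K+y)(K+y')}\Big(K+\frac{yy'}{y+y'}\Big).
\]
It is positive semidefinite because $1/(y+y')=\int_0^\infty e^{-ty}e^{-ty'}dt$.

Part (iii) follows from $\nabla_\xi(BB')=B\nabla_\xi B'+(\nabla_\xi B)\widetilde{B'}$ and Minkowski's inequality.

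For (iv), note that
\begin{equation}\label{shift}
\|\nabla_{\xi(s)}(B(t))\|_2=\|\nabla_\xi (B(t-s))\|_2
\end{equation}
and that $g(t+s)\le e^{2\pi|s|/\beta}g(t)$.
\end{proof}

\head{Comparison of the constants:}
Known results reduce all five constants to a lower bound on $\lambda$ and an upper bound on $\lambda^{\Dav}$.

\begin{lemma}\label{constants}
Both semigroups are primitive, and each constant in \eqref{five} satisfies
\[
\frac{\lambda(H)}{2\ln(10\tr\sigma^{-1})}\le\fc(H)\le2\lambda^{\Dav}(H).
\]
\end{lemma}

\begin{proof}
If either form vanishes at $\xi$, then summing over $\nu$, or integrating over $\omega$, gives $\nabla_\xi A=0$ for every coupling. Hence $\xi\sigma^{-1/2}$ is a scalar, which proves primitivity.

Next we show that $\lambda\le\lambda^{\Dav}$. The function $f^2$ is the centred Gaussian density of variance $\beta^{-2}$. So the kernel of $\cL_H$ satisfies $k(\nu,\nu)\le\min\{1,e^{-\beta\nu}\}$. The operator $\nabla_{\xi_\mu}A_\nu$ has frequency $\mu+\nu$. By orthogonality and Lemma~\ref{dirichlet},
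\[
\cE^{\Dav}(\xi)=\sum_\mu\cE^{\Dav}(\xi_\mu)\ge\sum_\mu\cE(\xi_\mu).
\]
If $\xi\perp\sigma^{1/2}$, the same holds for each $\xi_\mu$, and the right side is at least $\lambda\|\xi\|_2^2$.

For either generator, $\alpha_{\rm CLSI}\le\alpha_{\rm MLSI}$, and $\alpha_{\rm MLSI}$ is at most twice the gap. To see the latter, perturb $\sigma$ along a slowest eigenvector and apply Pinsker's inequality.

For the lower bounds we quote two theorems. A primitive KMS-symmetric semigroup with gap $\lambda$ has $\alpha_{\rm MLSI}\ge2\lambda/(2+\ln\|\sigma^{-1}\|)$ \cite[Theorem 3.2]{GW}. A GNS-symmetric semigroup with gap $\lambda$ has $\alpha_{\rm CLSI}\ge\lambda/(2\ln(10C_{cb}))$, where $C_{cb}$ is the complete index of its fixed-point conditional expectation \cite{GJLL}. In the primitive case $C_{cb}=\tr\sigma^{-1}$.
\end{proof}

\section{From tunnelling to relaxation}\label{sec:tunnel}

Label the product basis by configurations $x\in\{1,\dots,q\}^n$. Two configurations are \emph{adjacent} if they differ at exactly one site, and a \emph{path} is a sequence of successively adjacent configurations. Let $x\mapsto\bar x$ apply a fixed involution of $\{1,\dots,q\}$ at every site. Fix $\tau\ge2$ and put $\eta=e^{-\tau}$. In this section $H=H_0-T$, with the following assumptions.
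\begin{enumerate}
\item[(A1)] $H_0=\sum_xE(x)\ket x\bra x$, where $\min E=0$, $E(\bar x)=E(x)$, and $|E(x)-E(y)|\le1$ for adjacent $x,y$.
\item[(A2)] $T$ is a symmetric irreducible matrix with nonnegative entries and row sums at most $\eta n$. Moreover $T_{\bar x\bar y}=T_{xy}$, and $T_{xy}=0$ unless $x,y$ are adjacent.
\item[(A3)] There are a configuration $o$ and a number $b\ge0$ such that every $x$ is joined to $o$ or to $\bar o$ by a path on which $E\le E(x)+b$.
\end{enumerate}
Nothing is assumed about the barrier between $o$ and $\bar o$. The paths in (A3) need not follow the nonzero entries of $T$.

By the Perron--Frobenius theorem, $H$ has a unique normalized ground state $\psi$ with positive entries, and $\psi(\bar x)=\psi(x)$. Let $e_0$ be its energy and $\Delta>0$ the distance to the next eigenvalue. Since $0\le E\le n$ and $\|T\|\le\eta n$,
\begin{equation}\label{width}
-\eta n\le e_0\le0,\qquad 0\le H-e_0\le2n .
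\end{equation}

\begin{theorem}\label{tunnel}
There is a constant $C_1$, depending only on $q$, such that under {\rm(A1)--(A3)} and for all $\beta\ge2\tau$,
\[
\lambda(H)\ge\Delta^2\exp\Big(-\beta\Big(b+2+\frac{C_1n}{\tau}\Big)\Big).
\]
\end{theorem}

The proof has three parts. We first show that the Dirichlet form controls the operators which carry a configuration to the bottom of a well. We deduce that there is at most one slow mode besides $\sigma^{1/2}$. Finally we show that an isolated slow mode almost commutes with $H$, and this brings in $\Delta$.

\head{Descending into a well:}
Let $z$ maximize $\psi$, so that $\psi(z)=\psi(\bar z)\ge N^{-1/2}$. The eigenvalue equation at $z$ gives $E(z)-e_0\le\eta n$, and hence $E(z)\le\eta n\le n/\tau$. Apply (A3) to $x$ and to $z$, and use the symmetry. Every $x$ is then joined to some $z_x\in\{z,\bar z\}$ by a path on which
\begin{equation}\label{descent}
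E\le E(x)+b+n/\tau .
\end{equation}
After erasing loops, this path has fewer than $N$ steps. Define
\[
U_x=\ket{z_x}\bra x,\qquad r(\xi)^2=\sum_x\|\nabla_\xi F_1(U_x)\|_2^2,\qquad\vartheta=\frac1{22N^{3/2}} .
\]
Note that $r$ is a seminorm in $\xi$.

\begin{prop}\label{words}
There is a number $R\le\exp(\beta(b/2+1+Cn/\tau))$ such that, for every $\xi$,
\[
\Big(\int g(t)\,r(\xi(t))^2\,dt\Big)^{1/2}\le\vartheta\|\xi\|_2+R\,\cE(\xi)^{1/2}.
\]
\end{prop}

\begin{proof}
Put $a=1/(352N^3)$.

\emph{Step 1: imaginary time $\tau$.} The entries of $e^{sH_0}Te^{-sH_0}$ lie between $0$ and $e^{|s|}T_{xy}$. Its norm is therefore at most $e^{|s|}\eta n$. The operator $Y(s)=e^{sH}e^{-sH_0}$ solves $Y'=-Ye^{sH_0}Te^{-sH_0}$. By Gr\"onwall's lemma, $Y(\pm\tau)$ and their inverses have norm at most $\exp(\eta ne^\tau)=e^n$. Thus, for every $B$,
\begin{equation}\label{imag}
\|e^{\pm\tau H}Be^{\mp\tau H}\|_2\le e^{2n}\|e^{\pm\tau H_0}Be^{\mp\tau H_0}\|_2 .
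\end{equation}

\emph{Step 2: a single move.} Let $u$ be a single-site matrix unit. By (A1) and \eqref{imag},
\[
\sum_\nu e^{2\tau|\nu|}\|u_\nu\|_2^2\le2Ne^{4n+2\tau}.
\]
Let $p=f/\int f$, the centred Gaussian density of variance $2/\beta^2$. Define
\begin{gather*}
\Omega=1+\frac1\tau\ln\frac{5N^{1/2}e^{2n}}a,\\
\varphi(\nu)=\int_{-\Omega}^\Omega p(\omega-\nu)\,d\omega,\qquad\hat u=\sum_\nu\varphi(\nu)u_\nu .
\end{gather*}
Markov's inequality and $\tau\le\beta/2$ give
\[
0\le1-\varphi(\nu)\le2e^{\tau^2/\beta^2}e^{\tau(|\nu|-\Omega)}\le3e^{\tau(|\nu|-\Omega)} .
\]
It follows that $\|\hat u-u\|_2\le5N^{1/2}e^{2n+\tau-\tau\Omega}=a$.

For a coupling $A$, the same filter gives $\hat A=(\int f)^{-1}\int_{-\Omega}^\Omega A^\omega d\omega$. We have $(\int f)^2=2\sqrt{2\pi}/\beta$, and $1/\gamma\le e^{\beta\Omega+1/2}$ on $[-\Omega,\Omega]$. By Cauchy--Schwarz and \eqref{form},
\[
[\hat A]_\xi^2\le\frac{\beta}{2\sqrt{2\pi}}\cdot2\Omega e^{\beta\Omega+1/2}\cdot2\cE(\xi)\le e^{2\beta\Omega}\cE(\xi).
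\]
Each matrix unit is a coupling or has the form $(A\pm iA')/2$. Hence
\begin{equation}\label{letter}
\|\hat u-u\|_2\le a,\qquad\|\hat u\|\le1+a,\qquad[\hat u]_\xi\le e^{\beta\Omega}\cE(\xi)^{1/2}.
\end{equation}

\emph{Step 3: a sequence of moves.} Fix $x$ and write $U_x=u_m\cdots u_1$ as a product of $m\le2N$ single-site matrix units. The first $n$ factors are the projections $\ket{x_v}\bra{x_v}$, one for each site $v$. The remaining factors perform the steps of the path from $x$ to $z_x$.

Each partial product $U^{(j)}=u_j\cdots u_1$ is either a diagonal projection or $\ket y\bra x$ with $y$ on the path. By \eqref{descent} and \eqref{imag},
\[
\|e^{\tau H}U^{(j)}e^{-\tau H}\|_2\le M:=N^{1/2}e^{3n+\tau b}.
\]
Let $\theta=2\tau/\beta\in(0,1]$ and $K=(M/a)^{1/\theta}\ge1$. Since
\[
\frac{e^{\beta\nu/2}}{K+e^{\beta\nu/2}}\le\Big(\frac{e^{\beta\nu/2}}K\Big)^\theta=\frac aM\,e^{\tau\nu},
\]
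we have $\|F_K(U^{(j)})-U^{(j)}\|_2\le a$.

We now apply the cutoff after every move. Set $W_0=U^{(0)}=1$ and
\[
W_j=F_K(\hat u_jW_{j-1}).
\]
The difference $W_j-U^{(j)}$ equals
\[
F_K\big(\hat u_j(W_{j-1}-U^{(j-1)})\big)+F_K\big((\hat u_j-u_j)U^{(j-1)}\big)+F_K(U^{(j)})-U^{(j)} .
\]
Its Hilbert--Schmidt norm is thus at most $(1+a)\|W_{j-1}-U^{(j-1)}\|_2+2a$. As $(1+a)^m\le2$, we obtain
\begin{equation}\label{close}
\|W_m-U_x\|_2\le4ma\le8Na .
\end{equation}

Lemma~\ref{calculus}(i) gives $\|W_j\|_2\le(1+a)^jN^{1/2}$ and $\|\widetilde{W_j}\|\le2KN^{1/2}$ for $0\le j\le m$. Parts (ii) and (iii) of that lemma, together with \eqref{letter}, give
\[
[W_j]_\xi\le(1+a)[W_{j-1}]_\xi+2KN^{1/2}e^{\beta\Omega}\cE(\xi)^{1/2}.
\]
Since $[W_0]_\xi=0$, it follows that $[W_m]_\xi\le8N^{3/2}Ke^{\beta\Omega}\cE(\xi)^{1/2}$.

By Lemma~\ref{calculus}(i), $[F_1(B)]_\xi\le2\|B\|_2\|\xi\|_2$ for every $B$. Apply this to $B=U_x-W_m$, and apply Lemma~\ref{calculus}(ii) to $F_1(W_m)$. With \eqref{close} this yields
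\[
[F_1(U_x)]_\xi\le16Na\|\xi\|_2+8N^{3/2}Ke^{\beta\Omega}\cE(\xi)^{1/2}.
\]
By \eqref{shift}, $\int g(t)r(\xi(t))^2dt=\sum_x[F_1(U_x)]_\xi^2$. The assertion follows, with $16N^{3/2}a=\vartheta$ and $R=8N^2Ke^{\beta\Omega}$. The bound on $R$ holds because $\ln K\le\beta b/2+C\beta n/\tau$, $\Omega\le1+Cn/\tau$ and $\beta/\tau\ge2$.
\end{proof}

\head{Counting the slow modes:}
Let $G=(1+e^{-\beta(H-e_0)/2})^{-1}$, so that $1/2\le G\le1$.

\begin{lemma}\label{rigid}
For every operator $\xi$:
\begin{enumerate}
\item[(i)] $\|\xi\|_2\le2N\big(r(\xi)+\|\xi^*\psi\|\big)$;
\item[(ii)] if $\bra\psi\xi G\ket z=\bra\psi\xi G\ket{\bar z}=0$, then $\|\xi\|_2\le6N^{3/2}\max\{r(\xi),r(\xi^*)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In an eigenbasis of $H$ one reads off
\[
\bra\psi F_1(B)=\bra\psi BG,\qquad\widetilde{F_1(B)}\,\psi=GB\psi .
\]
The first identity gives
\begin{equation}\label{row}
\bra\psi\,\nabla_\xi F_1(U_x)=\psi(z)\bra xG\xi-\bra\psi\xi\,\widetilde{F_1(U_x)} .
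\end{equation}
The last row vector has norm at most $\|\xi^*\psi\|$, by Lemma~\ref{calculus}(i) and $\|U_x\|_2=1$. Taking the $\ell^2$ norm over $x$, we get
\[
\psi(z)\|G\xi\|_2\le r(\xi)+N^{1/2}\|\xi^*\psi\| .
\]
This proves (i).

For (ii), apply \eqref{row} to the vector $\psi$. The last term becomes $\bra\psi\xi G\ket{z_x}\psi(x)$, which is zero. Hence $\psi(z)\|G\xi\psi\|\le r(\xi)$, and so $\|\xi\psi\|\le2N^{1/2}r(\xi)$. Now apply (i) to $\xi^*$.
\end{proof}

Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the form $\cE$, with multiplicity, so that $\lambda_1=\lambda(H)$. The generator preserves adjoints. We may therefore choose an orthonormal basis of Hermitian eigenvectors $\xi_0=\sigma^{1/2},\xi_1,\xi_2,\dots$

\begin{prop}\label{second}
We have $\lambda_2\ge\vartheta^2/R^2$.
\end{prop}

\begin{proof}
By Proposition~\ref{words} there is a time $t$ with
\[
\sum_{j=0}^2r(\xi_j(t))^2\le3\big(\vartheta+R\sqrt{\lambda_2}\big)^2 .
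\]
The operators $\xi_0(t),\xi_1(t),\xi_2(t)$ are Hermitian and orthonormal. Their complex span contains a unit vector $\xi$ which satisfies the two linear conditions of Lemma~\ref{rigid}(ii), and it contains $\xi^*$ as well. By Cauchy--Schwarz, $r(\xi)$ and $r(\xi^*)$ are at most $\sqrt3(\vartheta+R\sqrt{\lambda_2})$. Therefore
\[
1\le11N^{3/2}\big(\vartheta+R\sqrt{\lambda_2}\big),
\]
which is the same as $\vartheta\le R\sqrt{\lambda_2}$.
\end{proof}

\head{The remaining slow mode:}
The next estimate has no additive error. This allows it to detect a splitting $\Delta$ far below the accuracy $\vartheta$ used so far.

\begin{prop}\label{stationary}
With $c=\bra\psi\xi_1\ket\psi$,
\[
\|\xi_1\psi-c\psi\|\le\frac{6n}\Delta\sqrt{\frac{\lambda_1}{\lambda_2}} .
\]
\end{prop}

\begin{proof}
Let $s=1/(2n)$ and $\zeta=\xi_1(s)-\xi_1(-s)$. Since $\xi_0$ commutes with $H$, we have $\zeta\perp\xi_0$. Since $\xi_1$ is Hermitian, cyclicity of the trace gives $\langle\xi_1,\xi_1(s)\rangle=\langle\xi_1,\xi_1(-s)\rangle$. So $\zeta\perp\xi_1$ as well. By Lemma~\ref{calculus}(iv) and $\beta\ge4$,
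\[
\sqrt{\lambda_2}\,\|\zeta\|_2\le\cE(\zeta)^{1/2}\le2e^{\pi s/\beta}\sqrt{\lambda_1}\le3\sqrt{\lambda_1}.
\]
On the other hand $\zeta\psi=2i\sin(s(H-e_0))\,\xi_1\psi$. By \eqref{width}, the spectrum of $s(H-e_0)$ on $\psi^\perp$ lies in $[s\Delta,1]$, and there $2\sin y\ge y$. Hence $\|\zeta\|_2\ge\|\zeta\psi\|\ge s\Delta\|\xi_1\psi-c\psi\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tunnel}]
Choose the real number $c'$ with $c'\sigma^{1/2}\psi=c\psi$, and put $\xi=\xi_1-c'\sigma^{1/2}$. Then $\xi$ is Hermitian, $\|\xi\|_2\ge1$, $\cE(\xi)=\lambda_1$ and $\xi\psi=\xi_1\psi-c\psi$.

Apply Lemma~\ref{rigid}(i) to $\xi(t)$ and average against $g$. The quantities $\|\xi(t)\|_2$ and $\|\xi(t)\psi\|$ do not depend on $t$, so Proposition~\ref{words} gives
\[
\|\xi\|_2\le2N\big(\vartheta\|\xi\|_2+R\sqrt{\lambda_1}+\|\xi\psi\|\big).
\]
The first term can be absorbed, since $2N\vartheta\le1/2$. By Propositions~\ref{second} and~\ref{stationary}, and because $\Delta\le2n$,
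\[
1\le4N\Big(1+\frac{6n}{\vartheta\Delta}\Big)R\sqrt{\lambda_1}\le\frac{32nNR}{\vartheta\Delta}\sqrt{\lambda_1}.
\]
The theorem follows from the bound on $R$ and from $32nN/\vartheta\le e^{Cn}\le e^{C\beta n/\tau}$.
\end{proof}

\section{An Ising model with a locked transverse field}\label{sec:lock}

Take a graph on a set $\Lambda$ of $n\ge2$ vertices, with degrees at most $d_0$. Take also a rooted tree on $\Lambda$, with root $v_0$, and write $v'$ for the parent of $v\ne v_0$. Each vertex carries a spin $s_v\in\{0,1\}$ and a lock $c_v\in\{-,0,+\}$, so $q=6$. Let $\cut(s)$ be the number of edges of the graph whose endpoints have different spins, and let $|s|=\sum_vs_v$. For $x=(s,c)$ put
\[
E(x)=\frac{\cut(s)}{2d_0}+\frac12\,\#\{v:c_v\ne-\}.
\]
The involution $x\mapsto\bar x$ reverses all spins and leaves the locks unchanged. Let $o$ be the configuration with all spins $0$ and all locks $-$. Then (A1) holds and $E(o)=E(\bar o)=0$.

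Let $X_v$ flip the spin at $v$. For $\varsigma\in\{-,+\}$, let $P_v^\varsigma=\ket\varsigma\bra\varsigma$ and $J_v^\varsigma=\ket\varsigma\bra0+\ket0\bra\varsigma$ act on the lock at $v$. With $\tau\ge2$ and $\eta=e^{-\tau}$, define
\begin{equation}\label{model}
\begin{aligned}
H&=H_0-\frac\eta2\sum_{v\ne v_0}\sum_{\varsigma=\pm}P_{v'}^\varsigma J_v^\varsigma-\frac\eta2\sum_vP_v^+X_v,\\
V&=-\frac\eta2\big(J_{v_0}^-+J_{v_0}^+\big).
\end{aligned}
\end{equation}
This is a two-body Hamiltonian on the union of the graph and the tree. Its terms, and $V$, have norm at most $1$. The off-diagonal entries describe three kinds of moves:
\begin{enumerate}
\item[(M1)] a lock other than the root moves between $0$ and $\varsigma$, provided that its parent is at $\varsigma$;
\item[(M2)] a spin flips, provided that its own lock is at $+$;
\item[(M3)] the lock at the root moves between $0$ and $\pm$.
\end{enumerate}
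Only (M1) and (M2) occur in $H$, and $V$ supplies (M3). At most two moves are available at any one site. Hence, for $0\le\eps\le1$, we have $H+\eps V=H_0-T$ with $T$ satisfying all of (A2) except possibly irreducibility.

\head{Without the perturbation:}
Define the bisection barrier
\[
h=\frac1{2d_0}\min\{\cut(s):|s|=\lceil n/2\rceil\}.
\]

\begin{prop}\label{slow}
For every $\beta>0$ we have $\lambda^{\Dav}(H)\le72\,n\,6^n\,e^{-\beta(h-\eta n)}$.
\end{prop}

\begin{proof}
Group the configurations into \emph{classes} connected by (M1) and (M2). Each class spans an invariant subspace of $H$.

Define the \emph{colour} of $v$ as the first nonzero lock value on the path from $v$ to the root, $v$ included. If there is none, the colour is $0$. A move (M1) at $v$ takes place while $c_{v'}=\varsigma$, so $v$ has colour $\varsigma$ both before and after it. The colours of other vertices depend on $c_v$ only through the colour of $v$. Thus all colours are constant on a class.

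Fix a class and let $O$ be its set of vertices of colour $+$. Only spins in $O$ can flip within the class, and no lock in $O$ is ever at $-$. If $(s,c)$ and $y$ belong to the class, it follows that
\begin{equation}\label{class}
E(y)\ge\frac{\cut(s)-d_0|O|}{2d_0}+\frac{|O|}2=\frac{\cut(s)}{2d_0}.
\end{equation}
Call a class \emph{high} if it contains a configuration with $|s|=\lceil n/2\rceil$. By \eqref{class}, $H\ge h-\eta n$ on the span of a high class.

Let $\mathcal A$ be the union of the classes on which $|s|<\lceil n/2\rceil$ throughout, and let $\Pi$ project onto its span. In the class of $o$ all colours are $-$, so $o\in\mathcal A$. Clearly $\bar o\notin\mathcal A$.

Suppose that $y\notin\mathcal A$ is adjacent to a configuration in $\mathcal A$. Then $|s|\le\lceil n/2\rceil$ at $y$, while $|s|\ge\lceil n/2\rceil$ somewhere in the class of $y$. A move changes $|s|$ by at most one, so the class of $y$ is high.

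Choose an eigenbasis $(\phi_j)$ of $H$ adapted to the classes. Let $\sigma_j$ be the Gibbs weights and $Z=\tr e^{-\beta H}$. For $\xi=\Pi\sigma^{1/2}$, Lemma~\ref{dirichlet} gives
\[
\cE^{\Dav}(\xi)=\sum_A\ \sum_{j:\,\Pi\phi_j=0}\ \sum_{l:\,\Pi\phi_l=\phi_l}\min\{\sigma_j,\sigma_l\}\,|\bra{\phi_j}A\ket{\phi_l}|^2 .
\]
Each coupling acts on one site. So in every nonzero term $\phi_j$ belongs to a high class. There are $36n$ couplings, each with $\|A\|_2^2\le6^n$. Therefore
\[
\cE^{\Dav}(\xi)\le36\,n\,6^n\,e^{-\beta(h-\eta n)}/Z .
\]
The component of $\xi$ orthogonal to $\sigma^{1/2}$ has squared norm $w(1-w)$, where $w=\tr\sigma\Pi$. Jensen's inequality gives $\bra oe^{-\beta H}\ket o\ge1$, and likewise for $\bar o$. Hence $w$ and $1-w$ are at least $1/Z$, and $w(1-w)\ge1/(2Z)$.
\end{proof}

\head{With the perturbation:}
By the \emph{binary tree} on $\Lambda=\{1,\dots,n\}$ we mean the tree with root $1$ and $v'=\lfloor v/2\rfloor$.

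\begin{prop}\label{splitting}
For every tree and every $\eps\in(0,1]$, the Hamiltonian $H+\eps V$ satisfies {\rm(A1)} and {\rm(A2)}. For the binary tree and $\eps\in[e^{-\sqrt n},1]$, its splitting satisfies $\Delta\ge e^{-C_2\tau n}$, where $C_2$ is an absolute constant.
\end{prop}

\begin{proof}
Let $\ell$ be the depth of the tree. Say that a vertex at distance $\ell-j$ from the root is on level $j$, so the root is on level $\ell$. A \emph{round} is a set of moves at distinct vertices which can be performed in any order. Allowed lock moves on a single level form a round.

We bring an arbitrary configuration to a fixed one. For $i=\ell,\ell-1,\dots,0$, suppose that all locks on levels above $i$ are at $0$. Do the following, first for $\varsigma=-$ and then for $\varsigma=+$:
\begin{itemize}
\item move the levels $\ell,\dots,i+1$ from $0$ to $\varsigma$, in this order;
\item move to $0$ those locks on level $i$ which are at $\varsigma$;
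\item move the levels $i+1,\dots,\ell$ back to $0$, in this order.
\end{itemize}
Each move is allowed, since it happens at the root or while the parent is at $\varsigma$. Afterwards level $i$ is at $0$ too. When all locks are at $0$, move the levels $\ell,\dots,0$ to $+$. In one more round, set all spins to $0$. The final configuration does not depend on the initial one, so $T$ is irreducible. We have used at most $4j+3$ rounds of lock moves on level $j$, and one round of spin flips.

Now take the binary tree. It has at most $n2^{-j}$ vertices on level $j$, and $\ell\le\log_2n$. The matrices $T$ and $n-H_0$ have nonnegative entries, so $e^{-t(H_0-T)}\ge e^{-tn}e^{tT}$ entrywise. Suppose that $x$ and $y$ differ by a round of $m$ moves, each of amplitude $w$. All $m!$ orders contribute to $\bra yT^m\ket x$, and hence $\bra ye^{tT}\ket x\ge(tw)^m$. Since $\psi=e^{te_0}e^{-t(H_0-T)}\psi$ and $e_0\ge-n$,
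\begin{equation}\label{harnack}
\psi(y)\ge e^{-2tn}(tw)^m\,\psi(x)\qquad(t>0).
\end{equation}
The same holds with $x$ and $y$ exchanged.

Use $t=2^{-j}$ for rounds on level $j$, and $t=1$ for the round of spin flips. The amplitude is $\eps\eta/2$ for (M3) and $\eta/2$ otherwise. Along the whole procedure, $\ln\psi$ changes by at most
\[
\sum_{j\ge0}(4j+3)\,n2^{-j}(\tau+j+3)+n(\tau+3)+(4\ell+3)\ln\frac1\eps\le C\tau n .
\]
As $\max\psi\ge N^{-1/2}$, we conclude that $\min\psi\ge e^{-C\tau n}$.

Finally, write a real normalized first excited state as $u(x)\psi(x)$. The eigenvalue equation for $\psi$ gives
\[
\Delta=\sum_{\{x,y\}}T_{xy}\,\psi(x)\psi(y)\,(u(x)-u(y))^2 .
\]
Since $\sum\psi^2u=0$ and $\sum\psi^2u^2=1$, we have $\max u-\min u\ge1$. Join a maximizer to a minimizer by fewer than $N$ moves and apply Cauchy--Schwarz. This gives $\Delta\ge\frac{\eps\eta}{2N}(\min\psi)^2\ge e^{-C_2\tau n}$.
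\end{proof}

\section{Expanders and the square lattice}\label{sec:graphs}

It remains to choose graphs for which $b$ is much smaller than $h$. Setting a lock to $-$ never increases $E$. So (A3) holds with a given $b$ as soon as every spin configuration can be made constant by single flips, with the cut never more than $2d_0b$ above its initial value.

By \eqref{width}, the Gibbs state of $H+\eps V$ has $\tr\sigma^{-1}\le N^2e^{2\beta n}$. Lemma~\ref{constants}, Proposition~\ref{slow} and Theorem~\ref{tunnel} then give, for $\beta\ge2\tau$ and $\eps\in(0,1]$,
\begin{align}
\fc(H)&\le144\,n\,6^n\,e^{-\beta(h-\eta n)},\label{upper}\\
\fc(H+\eps V)&\ge\frac{\Delta^2}{C\beta n}\,e^{-\beta(b+2+C_1n/\tau)} .\label{lower}
\end{align}

\head{Expanders:}
Friedman's theorem \cite{Fri} implies the following. For every even $d_0\ge4$ and all sufficiently large $n$, there is a $d_0$-regular graph on $n$ vertices whose nontrivial adjacency eigenvalues have modulus at most $3\sqrt{d_0}$.

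\begin{proof}[Proof of Theorem~\ref{main}]
Take such a graph with $3\sqrt{d_0}\le\delta d_0$, and take the binary tree. The Hamiltonian \eqref{model} has degree at most $d=d_0+3$. The cut is the quadratic form of the graph Laplacian, so
\begin{equation}\label{mixing}
\Big|\cut(s)-d_0\frac{|s|(n-|s|)}n\Big|\le\delta d_0\frac{|s|(n-|s|)}n\le\frac{\delta d_0n}4 .
\end{equation}
It follows that $h\ge(1-\delta)(n^2-1)/(8n)\ge n/10$ for $n\ge3$.

Given $s$, flip its minority spins one at a time, choosing either value in case of a tie. The product $|s|(n-|s|)$ decreases at each step. By \eqref{mixing}, the cut never exceeds its initial value by more than $\delta d_0n/2$. Thus (A3) holds with $b=\delta n/4$.

Let $\tau=\max\{5,4C_1/\delta\}$, so that $\eta<1/100$, and let $n\ge16/\delta$. By \eqref{upper}, \eqref{lower} and Proposition~\ref{splitting},
\[
\fc(H)\le144\,n\,6^ne^{-9\beta n/100},\qquad
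\fc(H+\eps V)\ge\frac{e^{-2C_2\tau n}}{C\beta n}\,e^{-5\delta\beta n/8}.
\]
Since $9/100>1/12$, both assertions hold once $\beta$ exceeds a threshold $\beta_0\ge2\tau$ that depends only on $\delta$.
\end{proof}

\begin{rem}
Theorem~\ref{tunnel} also applies to the ordinary transverse-field Ising model $\cut(s)/(2d_0)-\eta\sum_vX_v$ on these graphs. Any two configurations differ by a single round, so \eqref{harnack} again leads to $\Delta\ge e^{-C\tau n}$. For a small fixed $\eta$, large $n$ and low temperature, the gap is therefore at least $e^{-\delta\beta n}$, although the classical barrier is at least $n/10$. That field is an extensive perturbation and so does not bear on Problem~\ref{problem}. The purpose of the locks is to let a single site control it.
\end{rem}

\head{The square lattice:}
Here we need two elementary facts about the Ising energy with free boundary conditions.

\begin{lemma}\label{grid}
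On the $L\times L$ square with $L\ge2$, every $s$ with $|s|=\lceil L^2/2\rceil$ has $\cut(s)\ge L$. Moreover, every spin configuration can be made constant by single flips, with the cut never more than $2$ above its initial value.
\end{lemma}

\begin{proof}
The first claim is clear if no row is constant, or if no column is constant. Otherwise there are a constant row and a constant column, and they carry the same value. Every site with the opposite value then lies in a nonconstant row and a nonconstant column. If there are $m_1$ such rows and $m_2$ such columns, then $m_1m_2\ge\lfloor L^2/2\rfloor$. Hence $\cut(s)\ge m_1+m_2\ge2\sqrt{m_1m_2}\ge L$.

For the second claim, choose a row with the fewest horizontal disagreements. We copy it into the other rows one after another, moving outwards. Each flip makes a site agree with its neighbour in the preceding row. So the number of vertical disagreements never increases.

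The row being overwritten differs from the chosen row on a union of maximal intervals. Flipping a whole interval affects only the horizontal edges at its ends. These effects are additive, and their sum is at most $0$ by the choice of the row. Treat the intervals in increasing order of their effect, so that all partial sums are at most $0$. Flip each interval from left to right. A partly flipped interval adds at most $2$ horizontal disagreements. Thus the cut rises by at most $2$ during the copy, and has not increased when the copy is complete.

At the end all rows agree, so every column is constant. The same procedure with rows and columns exchanged produces a constant configuration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lattice}]
Take the square as the graph, with $d_0=4$ and $n=L^2$, and take any spanning tree of it. Then \eqref{model} is a nearest-neighbour Hamiltonian. By Lemma~\ref{grid}, $h\ge L/8$ and (A3) holds with $b=1/4$.

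Choose $\tau\ge2$ so large that $\eta n\le1$ and $C_1n/\tau\le3/4$. By Proposition~\ref{splitting}, $H+\eps V$ has a splitting $\Delta>0$, which does not depend on $\beta$. Now take logarithms in \eqref{upper} and \eqref{lower}, divide by $\beta$, and let $\beta\to\infty$.
\end{proof}

\end{document}
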